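# A Short Proof of the Bounds for the Signature Method

Claude

*Autonomous unpublished manuscript*

Balinski's signature method solves the $n$ by $n$ assignment problem in at most $(n-1)(n-2)/2$ pivots and $O(n^3)$ operations. This note derives both bounds, for arbitrary real costs, from one observation. If each incoming edge is grouped with the outgoing edge that follows it, then within a stage the method only moves subtrees from one rooted tree to another, and never moves them back.

> "Simplify, simplify."
>
> H. D. THOREAU (1854).

A PIVOT drops one edge from a tree and adds another, so a run of pivots reads

$$(\text{drop},\text{add})\ (\text{drop},\text{add})\ \cdots\ (\text{drop},\text{add}).$$

Move the parentheses:

$$\text{drop}\ (\text{add},\text{drop})\ \cdots\ (\text{add},\text{drop})\ \text{add}.$$

Read in the first way, a stage of the signature method of Balinski [1985] chases a surplus of degree from row to row through a changing tree. Read in the second way, it has no surplus to chase. There are two rooted trees, all row degrees stay fixed, and each pair in parentheses gives one row a new parent. The number of pivots, the amount of work and the monotonicity of the dual objective can all be read from this picture.

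The method and the theorems are Balinski's. His proof, the shortest I know for this method, follows nested sets of rows and columns through successive trees. He credits the $O(n^3)$ count to Cunningham and Goldfarb (see Goldfarb [1985]). Its central device, scanning each column once, is familiar from Dijkstra [1959] and is used here too. Balinski [1986] and Akgül [1988] analyze other dual simplex rules with the same bounds, and Akgül [1992] surveys the field.

The closest relatives of the second reading are the forest algorithms of Achatz, Kleinschmidt and Paparrizos [1991] and Akgül and Ekin [1991], which transfer subtrees between rooted trees by design. I borrow that picture. The point here is that the original method, unaltered, already fits it, and that this shortens its proof. No result from any of these papers is assumed, and ties in the costs are allowed throughout.

## 1. PREPARING THE GROUND

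Let $\mathbf c=(c_{ij})$ be a real $n$ by $n$ matrix, $n\ge2$. An *assignment* is a set of $n$ cells, one in each row and each column. We seek one of least total cost.

Regard the rows and columns as the nodes of a complete bipartite graph whose edges are the cells. Given *prices* $u_i$ on the rows and $v_j$ on the columns, the *slack* of $(i,j)$ is

$$r_{ij}=c_{ij}-u_i-v_j .$$

A *feasible tree*, or dual feasible basis, is a spanning tree with prices for which all slacks are nonnegative and the edges of the tree have slack 0.

The list of its row degrees is its *signature*. A *leaf* will always mean a row of degree 1, and the *level* is the number of leaves. The row degrees are positive and add up to $2n-1$, so the level lies between 1 and $n-1$. At level 1 every other row has degree 2. At any higher level some row has degree at least 3.

**THEOREM 1.** *A feasible tree of level 1 contains an optimal assignment.*

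*Proof.* Root the tree at its leaf. Each row has one child and each column has one parent, so the edges from rows to their children form an assignment. Any assignment costs $\sum u_i+\sum v_j$ plus its total slack, and this one has slack 0. ∎

A *pivot* on a tree edge whose ends both have degree at least 2 has two halves.

* **Drop** the edge. This leaves a piece $A$ containing its row and a piece $B$ containing its column. Each piece has both rows and columns.
* **Add** an edge $(g,h)$ of least slack $\delta$ among those with row $g$ in $B$ and column $h$ in $A$. Raise the row prices in $B$ by $\delta$, and lower the column prices in $B$ by $\delta$.

Slacks within a piece do not change. The only slacks that can fall are those over which the minimum was taken, and they fall by $\delta$. So the result is again a feasible tree.

## 2. THE METHOD, REGROUPED

The *initial tree* joins row 1 to every column, with $u_1=0$ and $v_j=c_{1j}$. Each other row $i$ is joined to one column minimizing $c_{ij}-v_j$, and $u_i$ is that minimum. This tree is feasible and has signature $(n,1,\dots,1)$.

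While the level exceeds 1, the method performs a *stage*:

1. Choose a row $s$ of degree at least 3 and a leaf $t$. Set $g=s$.
2. Pivot on the first edge of the path from $g$ to $t$. Now let $g$ be the row of the added edge.
3. If $g$ was a leaf before this pivot, end the stage. Otherwise return to 2.

The pivots are legitimate, since the row of the dropped edge has degree at least 3 and its column is an inner node of a path.

After the first drop of a stage, root $A$ at $s$ and $B$ at $t$. Call an add together with the following drop a *move*. A stage is then a drop, a sequence of moves, and a final add.

**LEMMA 1.** *A move gives one non-leaf row of $B$ a new parent in $A$, and changes no other parent. Thus that row and its descendants pass from $B$ to $A$, and every row keeps its degree.*

*Proof.* Suppose $(g,h)$ is added and the stage goes on. Then $g$ is not a leaf, so it is not the root $t$. The path from $g$ to $t$ runs inside $B$ and begins with the edge from $g$ to its parent. That edge is dropped, and $h$ becomes the parent of $g$. The row of the dropped edge is now in the piece rooted at $s$ and its column is in the piece rooted at $t$, so these pieces are the next $A$ and $B$. ∎

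**THEOREM 2.** *From any feasible tree, and however its choices and ties are settled, the method finds an optimal assignment in at most $(n-1)(n-2)/2$ pivots.*

*Proof.* Consider a stage that begins at level $k$. Each move takes out of $B$ at least one of the $n-k-1$ non-leaf rows other than $s$, and nothing returns. So the stage ends within $n-k$ pivots.

Moves preserve row degrees. Hence the stage lowers the degree of $s$ by one, leaving it at least 2, and raises the degree of one leaf to 2. The new level is $k-1$. Level 1, where Theorem 1 applies, is therefore reached within

$$\sum_{k=2}^{n-1}(n-k)=\frac{(n-1)(n-2)}2$$

pivots. ∎

**THEOREM 3.** *The method can be carried out with $O(n^3)$ additions, comparisons and pointer operations.*

*Proof.* During a stage, let each row $i$ remember a column $h_i$ of $A$ that minimizes $c_{ij}-v_j$. The piece $A$ never loses a column, and its prices never change. So it suffices to compare each column with each $h_i$ once, when that column first belongs to $A$. This takes at most $n^2$ comparisons per stage.

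Among the columns of $A$, column $h_i$ has the least slack in row $i$. The edge to add is therefore the best of the edges $(i,h_i)$ with $i$ in $B$. Finding it, changing the prices and listing the descendants of $g$ take $O(n)$ operations per pivot. The first drop and the rooting take $O(n)$ as well. So each of the fewer than $n$ stages costs $O(n^2)$, as does the initial tree. ∎

### Example

Let $n=4$ and $c_{ij}=-ij$. The initial tree joins rows 2, 3 and 4 to column 4, with $\mathbf u=(0,-4,-8,-12)$ and $\mathbf v=(-1,-2,-3,-4)$. Take $t=4$ in both stages. Every pivot turns out to have $\delta=1$.

The first stage drops $(1,4)$ and adds $(2,3)$. Row 2 was a leaf, so there are no moves.

The second stage drops $(1,3)$, leaving row 1 and columns 1 and 2 in $A$. The edge $(2,2)$ is added. Row 2 changes its parent from column 4 to column 2, and takes column 3 with it into $A$. Then $(3,3)$ is added, and row 3 was a leaf.

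The final prices are $\mathbf u=(0,-2,-5,-9)$ and $\mathbf v=(-1,-2,-4,-7)$. Their sum, $-30$, is the cost of the diagonal assignment.

## 3. THE PRIMAL SIDE

A tree determines a unique matrix $\mathbf x$ that vanishes off the tree and has all row and column sums equal to 1. Suppose edge $e$ is dropped, leaving $p$ rows and $q$ columns in $B$. Subtracting the row equations of $B$ from its column equations gives $x_e=q-p$. The pivot changes the dual objective $\sum u_i+\sum v_j$ by $\delta(p-q)$.

Now start from the initial tree. A stage raises the degree of only one row, from 1 to 2. So when any stage begins, row 1 is the only row of degree more than 2, and it must be $s$. By Lemma 1, each row of $B$ then has at most one child. Every column of $B$ is such a child, so $q\le p$. Hence $x_e\le0$ and the dual objective never falls. This is the sense in which the procedure is a dual simplex method.

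The pivot bound cannot be improved, even if one stops as soon as the tree contains an assignment. The matrix used to show this is Balinski's, up to row and column constants, and the first step of the proof is his.

**THEOREM 4.** *For $c_{ij}=-ij$, every sequence of pivots from the initial tree to a tree containing an assignment has length at least $(n-1)(n-2)/2$.*

*Proof.* If $(i,j)$ and $(i',j')$ both lie in a feasible tree, then

$$0\le r_{ij'}+r_{i'j}-r_{ij}-r_{i'j'}=(i'-i)(j'-j).$$

So the $2n-1$ cells of the tree form a chain in the componentwise order. They must take each value $i+j=2,\dots,2n$ exactly once. Thus they form a staircase from $(1,1)$ to $(n,n)$, each step going one cell down or one cell right.

Let $\Phi$ be the sum of the row indices of these cells. A pivot replaces a cell by one with the same value of $i+j$, and hence with the same predecessor on the staircase. So it changes $\Phi$ by at most 1.

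Initially $\Phi=n+(2+\dots+n)$. The only assignment a staircase can contain is the diagonal. In that case the cell after $(i,i)$ has row index at least $i$, so

$$\Phi\ge(1+\dots+n)+(1+\dots+(n-1))=n^2 .$$

This exceeds the initial value by $(n-1)(n-2)/2$. ∎

## 4. REMARKS

The gain is in the proof, not in the bounds. The original argument follows a source that changes at every pivot. It uses two inclusions between components of successive trees, one for rows and one for columns. It revises stored minima after each price change, noting that the minimizers survive, and it counts nodes and edges by degree to find the sign of $x_e$.

Here the roots are fixed, both inclusions are just the description of a move, a price change requires no revision of what is stored, and the sign comes from counting children. What remains of the original is the division into levels, the underlying fact that one side of the cut only grows, and the single scan of each column.

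Lemma 1 also shows that a stage wastes no pivots. An added edge ends up inside $A$, where nothing is dropped. A dropped edge has its row in $A$, where no row receives an edge. So the last tree of a stage has exactly one new edge for each pivot, and no shorter sequence of pivots leads to it from the first.

Finally, the count needs the leaves only as the rows at which a stage stops. Take an $m$ by $n$ matrix and any desired signature, that is, $m$ positive integers with sum $m+n-1$. Let $s$ be a row whose degree is too large, and let the rows whose degrees are too small play the part of the leaves. A stage then transfers one unit of degree from $s$ to one of those rows in at most $m-1$ pivots. The total surplus is at most $n-1$, so the desired signature is reached within $(m-1)(n-1)$ pivots. This is the count behind Balinski's [1984] bound on the diameter of dual transportation polyhedra.

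## REFERENCES

ACHATZ, H., P. KLEINSCHMIDT AND K. PAPARRIZOS. 1991. A Dual Forest Algorithm for the Assignment Problem. *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.* **4**, 1–10.

AKGÜL, M. 1988. A Sequential Dual Simplex Algorithm for the Linear Assignment Problem. *Opns. Res. Lett.* **7**, 155–158.

AKGÜL, M. 1992. The Linear Assignment Problem. In *Combinatorial Optimization: New Frontiers in Theory and Practice*, NATO ASI Series F **82**, 85–122. Springer.

AKGÜL, M., AND O. EKIN. 1991. A Dual Feasible Forest Algorithm for the Linear Assignment Problem. *RAIRO Rech. Opér.* **25**, 403–411.

BALINSKI, M. L. 1984. The Hirsch Conjecture for Dual Transportation Polyhedra. *Math. Opns. Res.* **9**, 629–633.

BALINSKI, M. L. 1985. Signature Methods for the Assignment Problem. *Opns. Res.* **33**, 527–536.

BALINSKI, M. L. 1986. A Competitive (Dual) Simplex Method for the Assignment Problem. *Math. Program.* **34**, 125–141.

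DIJKSTRA, E. W. 1959. A Note on Two Problems in Connexion with Graphs. *Numer. Math.* **1**, 269–271.

GOLDFARB, D. 1985. Efficient Dual Simplex Algorithms for the Assignment Problem. *Math. Program.* **33**, 187–203.
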